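# Learning switching distributions from sequences of optimal length

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence of $M$ symbols over an alphabet of size $D$ consists of $K$ runs, each drawn from one of $N$ unknown distributions. Freund and Ron showed how to approximate the distributions and the segmentation, under conditions on how often each distribution is used and, for $N>2$, on separation and run lengths. We give a polynomial time algorithm that needs none of these conditions. It reaches average $L_1$ error $\epsilon$ with confidence $1-\delta$ from $O(N(K+D+\log\frac1\delta)/\epsilon^2)$ symbols. We determine the optimal length for all values of the parameters, and so show that this bound is optimal for every fixed $N$.

When all runs have length at least $L$, or come from a hidden Markov chain that leaves each state with probability at most $1/L$, a second algorithm needs only $L=O(\log N/\epsilon^2)$. This is also optimal, and the time and sequence length are polynomial in $N$, $D$ and $1/\epsilon$. A statistical query bound suggests that the second result does not extend to arbitrary segmentations.

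## 1 Introduction

A Hidden Markov Model (HMM) that rarely changes state emits a concatenation of runs, each of which is an independent sample from one distribution. Freund and Ron [7] abstracted this situation as the *switching distributions* problem. The learner sees one sequence, with no marks between the runs, and must approximate the distribution in force at each position.

Their algorithm starts by estimating each distribution from a single window, so some run must be long enough to reveal the whole distribution. Its bounds also contain a factor $\log M$, which rules out a constant switching rate. They left open both this regime and the question of lower bounds. We settle both. Our algorithms pool information from the whole sequence before they segment it, and they succeed even when every run is much shorter than the alphabet size.

Several later works treat related problems. Kozdoba and Mannor [13] show that a maximum likelihood HMM reproduces the moments of a switching sequence. Durot, Lebarbier and Tocquet [6] estimate piecewise constant categorical distributions in squared error, without exploiting recurrence. Bousquet and Warmuth [1] exploit recurrence within a given list of experts. Kaddouri and Ndaoud [11] obtain sharp, efficient recovery for slowly switching HMMs with two symmetric Gaussian states.

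For general HMMs, Sharan et al. [19] predict with $L_1$ error $\epsilon$ from $D^{O(\log N/\epsilon^2)}$ symbols, and the optimal predictor of Han, Jiang and Wu [9] takes time $M^{O(N^2+ND)}$. If the boundaries of the runs are revealed, our problem becomes one of estimating a low-rank probability matrix or a mixture. Jain and Orlitsky [10] estimate such matrices optimally up to logarithmic factors, and Rabani, Schulman and Swamy [17] identify such mixtures from groups of $2N-1$ symbols.

We use several known ideas. Compressing moments one factor at a time is due to Liu and Li [15], and was developed for Gaussian mixtures in [4, 20]. Grothendieck's factorization is used for low-rank estimation in [10]. Other borrowed tools are credited where they appear. The unknown boundaries are handled by two devices: a multiscale kernel, and extrapolation in the spacing of the symbols of a window.

Section 2 states the problem, Section 3 outlines the algorithms, and Section 4 gives the results. After the preliminaries of Section 5, we analyze the two algorithms in Sections 6 and 7. Section 8 removes the need to know the parameters, and Section 9 proves the lower bounds.

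## 2 Description of the Problem

Let $\Sigma=\{1,\dots,D\}$. A *target* consists of distributions $p_1,\dots,p_N$ over $\Sigma$ and a segmentation $\eta(1),\dots,\eta(M)\in\{1,\dots,N\}$ with at most $K$ runs. We take $D\ge2$ and $2\le N\le K$. The learner knows $\Sigma$ and receives $S=\sigma_1\dots\sigma_M$, where the $\sigma_i\sim p_{\eta(i)}$ are independent.

Let $P$ be the $M\times D$ matrix with rows $p_{\eta(i)}$. Let $X$ be the matrix whose $i$th row is the unit vector $e_{\sigma_i}$, and put $\Xi=X-P$. A *hypothesis* is an $M\times D$ matrix $Q$ whose rows are distributions. Its error is
$$err_1(Q)=\|Q-P\|_1/M,$$
where $\|\cdot\|_1$ sums the absolute values of all entries. The two other error measures of [7] are at most $err_1$. We write $\mathcal H(n,k)$ for the real $M\times D$ matrices with at most $n$ distinct rows, arranged in at most $k$ runs. A hypothesis in $\mathcal H(N,K)$ is *proper*.

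We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the semidefinite order. The letters $C,c$ denote positive absolute constants that may change from line to line. Running times count arithmetic operations, with eigendecomposition as a polynomial time primitive.

## 3 The general algorithm

Both algorithms follow Figure 1. They differ in the first two steps, which are specified in Sections 6 and 7.

> 1. **Modeling.** Summarize the unknown distributions by averages over all of $S$.
> 2. **Local estimation.** Use the summary to compute an estimate $\tilde P$ of $P$.
> 3. **Rounding to $\mathcal H(n,k)$.** Replace each row of $\tilde P$ by an $L_1$-nearest distribution, obtaining $P'$. Choose $n$ rows of $P'$ as centers by a constant-factor approximation for metric $n$-median [2]. By dynamic programming, find the sequence of centers with at most $k$ runs that is $L_1$-nearest to $P'$.

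Figure 1: The common outline.

## 4 Summary of Results

Let $\gamma$ be the smallest fraction of the sequence generated by one distribution, and let $\Delta_1,\Delta_2$ be the least $L_1$ and $L_2$ distances between two of them. For $N=2$, the main theorem of [7] requires
$$\frac M{\log M}=\Omega\left(\frac{K(D+\log\frac1\delta)}{\gamma\max(\Delta_1^2,\epsilon^2)}+\frac{K+D+\log\frac1\delta}{\gamma\epsilon^2}\right).$$
For general $N$, their theorem bounds only the $L_2$ error. It requires
$$\frac M{\log M}=\Omega\left(\frac{K\log N+D+\log\frac1\delta}{\gamma\min(\epsilon^2,\Delta_2^3\epsilon)}\right),$$
and runs of length $\Omega((D+\log M)/\Delta_2^2)$. Since $\gamma\le1/N$, our first theorem implies the accuracy guarantees of all four main theorems of [7]. Throughout, $\epsilon,\delta\in(0,1)$.

**Theorem 1 (Main Theorem for arbitrary segmentations)** *There is an algorithm that receives only $S$ and runs in time polynomial in $M$ and $D$, with the following property. For every target with*
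$$M\ge C\,\frac{N\left(K+D+\ln\frac2\delta\right)}{\epsilon^2},$$
*its hypothesis has $err_1\le\epsilon$ with probability at least $1-\delta$. If $N$ and $K$ are supplied, the hypothesis can be made proper.*

Thus the switching rate $K/M$ may stay at $c\epsilon^2/N$ as $M\to\infty$. The second theorem replaces $N$ by $\log N$ in two cases, each defined by an integer $L$.

* **Case (a).** Every run has length at least $L$.
* **Case (b).** The index $\eta(i)$ is a fixed function of the state $Z_i$ of a finite homogeneous Markov chain, and each state has self-transition probability at least $1-1/L$. The number of states, the other transitions and the initial state are arbitrary. Probabilities include the draw of the chain.

**Theorem 2 (Main Theorem for a constant switching rate)** *In each of the cases (a) and (b) there is a randomized polynomial time algorithm that receives $S$, $N$ and $\epsilon$, with the following property. If*
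$$L\ge\frac{C\ln N}{\epsilon^2}\qquad\text{and}\qquad M\ge\left(\frac{ND}\epsilon\right)^{C}\ln\frac2\delta,$$
*then with probability at least $1-\delta$ it outputs a hypothesis with at most $N$ distributions and $err_1\le\epsilon$.*

No separation, rank, mixing or reversibility condition is imposed. The third theorem shows how close these results are to the best possible.

**Theorem 3 (Optimal length and switching rate)** *Let $\epsilon\le1/30$ and $\delta\le1/10$. With unlimited computation, the length necessary and sufficient for $err_1\le\epsilon$ with probability $1-\delta$ on every target is*
$$M=\Theta\left(\frac{ND+K\min(D,\ln N)+\ln\frac1\delta}{\epsilon^2}\right).$$
*Moreover, if $D\ge2\log_2N$ and $L\le c\ln N/\epsilon^2$, then in neither case (a) nor case (b) can this guarantee be met, for any $M\ge L$.*

So Theorem 1 is optimal when $N$ is bounded, and also when $K+\ln\frac1\delta=O(D)$. In other regimes it can exceed the optimum by a factor of up to $O(N)$.

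Our last theorem is evidence, in a restricted model, that efficient algorithms must lose a power of $N$ on arbitrary segmentations. Suppose that the sequence is made of independent blocks of $L$ symbols, each with a random segmentation of its own. A *statistical query* algorithm [12] sees only expectations of functions $\psi:\Sigma^L\to[-1,1]$ of a block, up to an adversarial additive tolerance.

**Theorem 4 (Statistical query bound)** *Let $N=3d$ and $D=2d$, and let $L\ge2$ and $t\ge1$ be integers with $L^{2t+3}\le\sqrt d$. There is a randomly chosen source of blocks, with at most two runs per block on average, that defeats every algorithm which makes at most $d^{t/8}$ queries of tolerance $d^{-t/8}$ and outputs $N$ distributions. Namely, with probability $1-o(1)$ as $d\to\infty$, the queries can be answered so that on average at least half of the positions are generated by distributions at $L_1$ distance at least $1/3$ from every output.*

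For $L=N^{o(1)}$ we may let $t\to\infty$, and the bound is superpolynomial.

## 5 Useful Inequalities

Besides the inequalities of Hoeffding, Azuma and McDiarmid, we use Pinsker's inequality $\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)$ and the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric matrices. The next two lemmas are also known.

**Lemma 5 (Grothendieck's inequality and factorization; see [16])** *Suppose $|v^TZw|\le\beta$ for all sign vectors $v,w$. Then $\sum_{a,b}Z_{ab}\langle y_a,z_b\rangle\le2\beta$ for all vectors $y_a,z_b$ of length at most 1. If $Z$ is symmetric, there is a diagonal $W$ with $-W\preceq Z\preceq W$ and $\operatorname{tr}W\le2\beta$.*

**Lemma 6 (Hanson–Wright inequality [18])** *If $\xi$ has independent centered coordinates bounded by 4, then*
$$\Pr\left[|\xi^TA\xi-E\,\xi^TA\xi|>t\right]\le2\exp\left(-c\min\left(t^2/\|A\|_F^2,\ t/\|A\|\right)\right).$$

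A union bound over segmentations would cost a factor $\log M$. We avoid it by chaining. For a sufficiently large constant $C_0$, put
$$\Phi(n,k)=nD+k\min(D,\ln2n),\qquad r(n,k)=C_0\sqrt{M\Phi(n,k)}.$$
Signs are taken entrywise, with $\operatorname{sgn}0=1$.

**Lemma 7 (Uniform deviations)** *Let $x>0$. With probability at least $1-e^{-x}$, for all $n,k,n',k'$ and all $Q\in\mathcal H(n,k)$, $Q'\in\mathcal H(n',k')$,*
$$|\langle\operatorname{sgn}(Q-Q'),\Xi\rangle|\le r(n,k)+r(n',k')+\sqrt{2Mx}.$$

**Proof:** Fix the four integers and let $\Phi=\Phi(n,k)+\Phi(n',k')$. For fixed $S$ and $0<u\le1$, we cover the vectors $(\operatorname{sgn}(Q-Q')_{i,\sigma_i})_{i\le M}$ within Hamming distance $uM$.

Round the run boundaries of $Q$ down to multiples of $\lceil uM/4k\rceil$. This changes at most $uM/4$ rows and leaves at most $(C/u)^k$ choices of boundaries. Given the boundaries, $Q$ lies in a linear space of dimension at most $kD$. If $\ln 2n\le D$, we also fix the labels of the runs, in at most $n^k$ ways, and the dimension is then at most $nD$. Treat $Q'$ in the same way.

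The sign vectors of an $m$-dimensional space have VC dimension at most $m$, so they have a cover of radius $uM/2$ and size $(C/u)^{Cm}$ [21, §2.6]. The whole cover therefore has logarithmic size at most $C\Phi\ln(2/u)$. By symmetrization and Dudley's entropy integral [21, §§2.2–2.3], the supremum of the left side has expectation at most $C\sqrt{M\Phi}$.

Changing one symbol changes this supremum by at most 2. It therefore exceeds its mean by $\sqrt{2M(x+\Phi)}$ with probability at most $e^{-x-\Phi}$. Since $\Phi(n,k)\ge2n+k\ln2$, these probabilities sum to at most $e^{-x}$. ■

**Lemma 8 (Rounding error)** *If $P\in\mathcal H(n,k)$, step 3 of Figure 1 returns a hypothesis $Q\in\mathcal H(n,k)$ with $\|Q-P\|_1\le C\|\tilde P-P\|_1$.*

**Proof:** Let $b=\|\tilde P-P\|_1$, so that $\|P'-P\|_1\le2b$. Taking as centers the rows of $P'$ nearest to the distinct rows of $P$ costs at most $4b$. Hence the computed centers cost at most $Cb$. Assigning position $i$ to the computed center nearest to $p_{\eta(i)}$ gives a sequence with at most $k$ runs, within $Cb$ of both $P$ and $P'$. The output is at least as close to $P'$ as this sequence. ■

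## 6 The Case of an Arbitrary Segmentation

In this section the algorithm knows $N$ and an integer $k$ with $K+D\le k\le M/2$. It learns a linear filter $F$ that nearly preserves the rows of $P$ and amplifies noise by only $O(\sqrt N)$.

The procedure is given in Figure 2. For an interval $J$, we write $X(J)$ for the sum of the rows of $X$ in $J$, and likewise $\Xi(J)$. The determinant in step 3 is in the spirit of Lewis's change of density [14]. Step 4 uses a multiresolution criterion like that of Davies and Kovac [3].

> 1. Let $m=\lfloor M/2\rfloor$. Let $X_1$ and $X_2$ consist of the first $m$ odd and even rows of $X$. Put $h=\lceil\log_2(m/k)\rceil$. For $0\le l\le h$, split $\{1,\dots,m\}$ into consecutive *level $l$ blocks* of length $2^{h-l}$, the last possibly shorter. Let $\Pi_l$ be the projection that averages over these blocks. Set
> $$\Omega=\sum_l2^{-3l/4}\Pi_l,\qquad \hat G=\tfrac12(X_1^T\Omega X_2+X_2^T\Omega X_1).$$
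> 2. Find a diagonal $W_0\succeq0$ of least trace such that $H=\hat G+W_0\succeq I$.
> 3. Let $\lambda=N/k$. Maximize $\ln\det(H^{-1}+\lambda Y)$ over $Y\succeq0$ with diagonal entries at most 1. Set $R=(H^{-1}+\lambda Y)^{-1}$, $F=\lambda RY$ and $|y|_Y=|Y^{1/2}y|$.
> 4. For an interval $J$, let $\operatorname{osc}(J)$ be the maximum of $|X(J')-\frac{|J'|}{|J|}X(J)|_Y$ over subintervals $J'$. By dynamic programming, partition $\{1,\dots,M\}$ into at most $2k$ intervals so as to minimize the largest osc.
> 5. Form $\bar X$ by averaging $X$ over each of these intervals. Return $\tilde P=\bar XF^T$.

Figure 2: Modeling and local estimation for an arbitrary segmentation.

The matrix $\Omega$ is positive semidefinite and has nonnegative entries. Its row sums are at most 3, so $\|\Omega\|\le3$. Since $\Pi_l$ has rank at most $2^lk$, we have $\|\Omega\|_F\le\sum_l2^{-l/4}\sqrt k\le7\sqrt k$. This uses the fact that the exponent $3/4$ exceeds $1/2$. Because the exponent is below 1, the kernel still detects short runs.

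**Lemma 9 (The kernel sees all runs)** *If a matrix $f$ has rows $f_1,\dots,f_m$ forming at most $k$ runs, then $\sum_i|f_i|\le C\sqrt{m\operatorname{tr}(f^T\Omega f)}$.*

**Proof:** Let $I_l$ be the set of positions $i$ for which $l$ is the first level such that $f$ is constant on the block containing $i$. For $l\ge1$, this set is covered by the at most $k$ blocks of level $l-1$ that contain a switch. Thus $|I_l|\le4m2^{-l}$, which also holds for $l=0$. On $I_l$ we have $f=\Pi_lf$, so
$$\sum_{i\in I_l}|f_i|\le\sqrt{4m2^{-l}}\,\|\Pi_lf\|_F\le2\cdot2^{-l/8}\sqrt{m\operatorname{tr}(f^T\Omega f)}.$$
Sum over $l$. ■

Define $P_1,P_2,\Xi_1,\Xi_2$ in the same way as $X_1,X_2$. Let $G=P_1^T\Omega P_1$, which has rank at most $N$.

**Lemma 10 (Modeling error for arbitrary segmentations)** *With probability at least $1-e^{-k}$ there is a diagonal $W_*\succeq0$ with $\operatorname{tr}W_*\le Ck$ and*
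$$\tfrac12G-W_*\preceq\hat G\preceq\tfrac32G+W_*.\tag1$$

**Proof:** Let $A=\Omega^{1/2}P_1$, let $\Pi$ project onto its column space, and let $B=\Pi\Omega^{1/2}(\Xi_1+\Xi_2)$. Let $Z$ be the symmetric part of $X_1^T\Omega(P_2-P_1)+\Xi_1^T\Omega\Xi_2$. Expanding $\hat G$ gives, for every $v$,
$$v^T\hat Gv=|Av|^2+\langle Av,Bv\rangle+v^TZv.\tag2$$

Fix sign vectors $v,w$. The matrix $P_2-P_1$ has at most $K$ nonzero rows, so $|v^TX_1^T\Omega(P_2-P_1)w|\le6K$. The quantity $v^T\Xi_1^T\Omega\Xi_2w$ is a centered quadratic form in the vector $(\Xi_1v,\Xi_2w)$. The quantity $|Bv|^2$ is a quadratic form in $(\Xi_1+\Xi_2)v$ whose matrix has rank at most $N\le k$ and norm at most 3, so its mean is at most $6k$. By Lemma 6, each of these two forms exceeds $Ck$ in absolute value with probability at most $e^{-4k}$.

There are at most $4^k$ pairs $v,w$. So with probability at least $1-e^{-k}$, both $Z$ and $B^TB$ satisfy the hypothesis of Lemma 5 with $\beta=Ck$. Let $W_*$ be the sum of the two resulting diagonal matrices. Then (1) follows from (2) and $|\langle Av,Bv\rangle|\le\frac12|Av|^2+\frac12|Bv|^2$. ■

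The algorithm does not know $W_*$. The next lemma shows that its existence is enough.

**Lemma 11 (Filtering error)** *On the event of Lemma 10,*

*(i) $\|Fy\|_1\le C\sqrt N\,|y|_Y$ for all $y\in\mathbb R^D$;*

*(ii) $\|P-PF^T\|_1\le C\sqrt{NkM}$.*

**Proof:** The matrix $W_*+I$ is feasible in step 2, so $\operatorname{tr}W_0\le Ck$. In step 3 the gradient of the objective is $\lambda R$. Hence $\langle R,Y'\rangle\le\langle R,Y\rangle$ for all feasible $Y'$. Semidefinite duality then gives a diagonal $W\succeq R$ with $\operatorname{tr}W=\langle R,Y\rangle$.

Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $\lambda Y^{1/2}HY^{1/2}$. We have $H\preceq\frac32G+W_*+W_0$, and $G$ has rank at most $N$. Weyl's inequalities give $\sum_{a>N}\theta_a\le\lambda\langle W_*+W_0,Y\rangle\le CN$. Therefore
$$\lambda\operatorname{tr}W=\lambda\langle R,Y\rangle=\sum_a\frac{\theta_a}{1+\theta_a}\le CN,$$
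that is, $\operatorname{tr}W\le Ck$. From $W^{-1}\preceq R^{-1}$ and $\lambda Y\preceq R^{-1}$ we get
$$F^TW^{-1}F\preceq\lambda^2YRY\preceq\lambda Y.\tag3$$
By Cauchy–Schwarz, $\|Fy\|_1\le\sqrt{\operatorname{tr}W}\,|W^{-1/2}Fy|$. This proves (i).

Next, $I-F=RH^{-1}$, so $(I-F)H(I-F)^T=RH^{-1}R\preceq R\preceq W$. Put $V=W+W_*$. Since (1) gives $G\preceq2H+2W_*$,
$$(I-F)G(I-F)^T\preceq4V+4FW_*F^T.$$
Multiply on both sides by $V^{-1/2}$. The left side becomes $f^T\Omega f$ with $f=P_1(I-F)^TV^{-1/2}$, and it has rank at most $N$. Taking traces over its range and using (3),
$$\operatorname{tr}(f^T\Omega f)\le4N+4\operatorname{tr}(W_*F^TW^{-1}F)\le4N+4\lambda\langle W_*,Y\rangle\le CN.$$
Lemma 9 now gives
$$\|P_1-P_1F^T\|_1\le\sqrt{\operatorname{tr}V}\sum_i|f_i|\le C\sqrt{NkM}.$$
Apart from at most $K$ rows, $P$ is obtained by writing each row of $P_1$ twice. By (i) and $|y|_Y\le\|y\|_1$, each exceptional row contributes at most $C\sqrt N$. As $K\le\sqrt{kM}$, (ii) follows. ■

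The proof tolerates an additive error of 1 in the trace of $W_0$ and in the inequality $\langle R,Y'\rangle\le\langle R,Y\rangle$. Since $R\preceq H$ has polynomially bounded norm, it suffices to solve the two convex programs to inverse polynomial accuracy.

**Lemma 12 (Segmentation error)** *On the event of Lemma 7 with $x=k$, we have $\sum_i|\bar X_i-P_i|_Y\le C\sqrt{kM}$.*

**Proof:** Take any $3k$ or fewer disjoint intervals, and complete them to a partition into at most $6k+1$ intervals. Given a sign $u_J$ for each interval and a sign vector $v$, the matrix with rows $u_Jv$ on $J$ lies in $\mathcal H(2,6k+1)$. Lemma 7 with $Q'=0$ gives $|\sum_Ju_J\langle\Xi(J),v\rangle|\le C\sqrt{kM}$. Apply Lemma 5 to the vectors $Y^{1/2}e_\sigma$ and to unit vectors along $Y^{1/2}\Xi(J)$. We obtain
$$\sum_J|\Xi(J)|_Y\le\Lambda:=C\sqrt{kM}.\tag4$$
This holds for all feasible $Y$ at once, so it does not matter that $Y$ depends on $S$.

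Let $\theta=\Lambda/k$, which we may take to be at least 2. Scan each true run from the left, and close the current interval as soon as it has a subinterval $J'$ with $|\Xi(J')|_Y>\theta$. By (4), this happens fewer than $k$ times in total. One row of $\Xi$ has norm at most 2, so every subinterval of a resulting interval has $|\Xi(J')|_Y\le2\theta$. We have found a partition into at most $2k$ intervals, each with $\operatorname{osc}\le4\theta$. The partition of step 4 is at least as good.

Refine the partition of step 4 by the true runs. There are at most $3k$ pieces. On a piece $J$, both $\bar X$ and $P$ are constant, and the contribution to the sum is at most $4\theta+|\Xi(J)|_Y$. The total is at most $13\Lambda$. ■

**Proof of Theorem 1 for known parameters:** Let $k=K+D+\lceil\ln\frac2\delta\rceil$. With probability at least $1-2e^{-k}\ge1-\delta$, Lemmas 11 and 12 give
$$\|\tilde P-P\|_1\le\|(\bar X-P)F^T\|_1+\|PF^T-P\|_1\le C\sqrt{NkM}.\tag5$$
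Now apply Lemma 8. ■

## 7 A Constant Switching Rate

We turn to Theorem 2. Let $\ell=\lceil C\ln N/\epsilon^2\rceil$ and assume $L\ge10\ell$. Let $\pi_j$ be the fraction of positions with $\eta(i)=j$. Write $E_j$ for expectation over independent draws from $p_j$, and put
$$\mu(\psi)=\sum_j\pi_jE_j\psi.$$

We first estimate $\mu(\psi)$ for functions of $n=2\ell$ symbols. An average over windows will not do, because a constant fraction of the windows may contain a switch. We therefore vary the spacing of the symbols and apply Richardson extrapolation to spacing zero. Define
$$T_g=\frac1M\sum_{i\le M-g(n-1)}\psi(\sigma_i,\sigma_{i+g},\dots,\sigma_{i+g(n-1)}),\qquad\hat\mu(\psi)=\sum_{g=1}^d(-1)^{g+1}\binom dgT_g.$$
For a tolerance $\tau\in(0,1)$, we take $d=2$ in case (a) and $d=\lceil\log_2(8/\tau)\rceil$ in case (b).

**Lemma 13 (Extrapolation error)** *Fix $\psi:\Sigma^n\to[-1,1]$ and $x\ge1$. If $M\ge(2\ell/\tau)^Cx$, then $|\hat\mu(\psi)-\mu(\psi)|\le\tau/2$ with probability at least $1-e^{-x}$.*

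**Proof:** *Case (a).* For $g\le2$, a window meets at most two runs. A run of length $T$ contains $T-g(n-1)$ windows. For each switch and each $1\le a<n$, exactly $g$ windows have their first $a$ symbols before the switch and the others after it. The expectation of $\psi$ on such a window does not depend on $g$. Hence $E\,T_g=\mu(\psi)+gb$ for $g=1,2$ with the same number $b$, and $E[2T_1-T_2]=\mu(\psi)$.

Windows whose starting points agree modulo $gn$ are disjoint. Hoeffding's inequality on each residue class completes this case.

*Case (b).* Write the transition matrix as $I+\Gamma$, so that the absolute row sums of $\Gamma$ are at most $2/L$. Let $\Psi(z_1,\dots,z_n)$ be the expectation of $\psi$ given the states of its arguments. For a state $z_1$, define a linear functional on polynomials in $n-1$ variables by
$$\mathcal L_{z_1}\Big(\prod_ay_a^{k_a}\Big)=\sum_{z_2,\dots,z_n}\Psi(z_1,\dots,z_n)\prod_{a=1}^{n-1}\Gamma^{k_a}(z_a,z_{a+1}).$$
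On a monomial of degree $k$, its absolute value is at most $(2/L)^k$.

Put $f_z(g)=\mathcal L_z(\prod_a(1+y_a)^g)$. For $g\ge1$, this is the expectation of $\psi$ on a window of spacing $g$ that starts in state $z$. For $g=0$ it equals $E_j\psi$, where $j$ is the index emitted by $z$. By the binomial theorem and $L\ge5n$,
$$\Big|\sum_{g=0}^d(-1)^g\binom dgf_z(g)\Big|=\Big|\mathcal L_z\Big(\big(1-\prod_a(1+y_a)\big)^d\Big)\Big|\le\big((1+2/L)^n-1\big)^d\le2^{-d}.\tag6$$

On each residue class modulo $gn$, the terms $\psi(\sigma_i,\sigma_{i+g},\dots)-f_{Z_i}(g)$ are martingale differences bounded by 2. Here we condition on the states up to time $i$ and the symbols before time $i$. Since $2^d\le16/\tau$, Azuma's inequality shows that with probability at least $1-e^{-x}$,
$$\Big|T_g-\frac1M\sum_{i=1}^Mf_{Z_i}(g)\Big|\le\frac\tau{2^{d+2}}\qquad\text{for all }1\le g\le d.$$
This bound absorbs the at most $gn$ missing windows at the end of the sequence. Finally, $\frac1M\sum_if_{Z_i}(0)=\mu(\psi)$, so (6) bounds the total error by $\tau/4+\tau/8$. ■

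The rest of the algorithm is given in Figure 3. The modeling step builds features $\phi_s:\Sigma^s\to\mathbb R^N$, compressing after each symbol as in [15, 4]. Local estimation uses the Bayes rule for density matrices of Warmuth and Kuzmin [22]. Copies of this rule are started at all positions and combined as specialists [8]. The parameters are
$$h=\frac1{100\ell},\qquad B=\frac{N^2\ell}h,\qquad\zeta=\frac{h^2}{3DN\ell},\qquad\tau=\frac{\zeta^2}{B^2DN}.$$

> **Modeling.** Let $\phi_0=e_1$. For $s=0,\dots,\ell-1$:
> 1. Let $\bar\phi(y)=\phi_s(y)$ if $|\phi_s(y)|\le B$, and $\bar\phi(y)=0$ otherwise.
> 2. For each $\sigma$, estimate $C_\sigma=\mu\big(\bar\phi(y)\bar\phi(y)^T\mathbf 1[y_{s+1}=\sigma]\big)$, where $y=y_1\dots y_s$. Add $2\zeta I$ and call the result $A_\sigma$. Abort unless every $A_\sigma\succeq\zeta I$ and $\sum_\sigma A_\sigma\preceq(1+h)I$.
> 3. Define $\chi(y\sigma)=e_\sigma\otimes A_\sigma^{-1/2}\bar\phi(y)\in\mathbb R^{DN}$. Estimate $H=\mu(\chi(y)\chi(y')^T)$, where now $y,y'$ are disjoint strings of length $s+1$.
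> 4. Let the columns of $U$ be the top $N$ orthonormal eigenvectors of this estimate. Set $\phi_{s+1}=U^T\chi$.
> 5. Record $\Theta^s_\sigma=\frac{A_\sigma}{1+h}+\frac1D\big(I-\frac{\sum_{\sigma'}A_{\sigma'}}{1+h}\big)$.
>
> **Local estimation.** Cut $S$ into *chunks* of length $\ell$, the last possibly shorter. For each chunk, independently draw $s$ uniformly from $\{0,\dots,\ell-1\}$. For positions $a\le i$ in the chunk, let
> $$\Lambda_{a,i}=\sum_{a\le b<i}\ln\Theta^s_{\sigma_b},\qquad q_{a,i}(\sigma)=\frac{\operatorname{tr}(e^{\Lambda_{a,i}}\Theta^s_\sigma)}{\operatorname{tr}e^{\Lambda_{a,i}}}.$$
> At position $i$, create a weight $w_i=1$. Let $q_i$ be the average of the $q_{a,i}$, $a\le i$, weighted by the $w_a$. Then multiply each $w_a$ by $q_{a,i}(\sigma_i)/q_i(\sigma_i)$. Return the matrix $\tilde P$ with rows $q_i$.

Figure 3: Modeling and local estimation for a constant switching rate.

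The symmetric matrices in steps 2 and 3 are estimated entry by entry, on and above the diagonal. After division by $B^2/\zeta$, each entry is $\mu(\psi)$ for a function with values in $[-1,1]$. The *answer* that we use is $\hat\mu(\psi)$, clipped to $[-1,1]$ and rounded to the nearest multiple of $\tau$. If all answers are within $\tau$ of the truth, every estimated matrix is within $\zeta$ of the truth in operator norm.

The matrices $\Theta^s_\sigma$ are positive definite and sum to $I$ over $\sigma$. We measure how well they describe $p_j$ by
$$\beta_{j,s}=\min_{|z|=1}\ \ln\sum_\sigma p_j(\sigma)^2\,z^T(\Theta_\sigma^s)^{-1}z.$$
This is nonnegative, by $z^T\Theta^{-1}z\ge1/z^T\Theta z$ and Cauchy–Schwarz. A large $\beta_{j,s}$ forces the mean feature of $p_j$ to grow, and its total growth is limited.

**Lemma 14 (Modeling error for a constant rate)** *If all answers are within $\tau$ of the truth, the procedure does not abort, and*
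$$\sum_{s<\ell}\beta_{j,s}\le\ln(2/\pi_j)\tag7$$
*for every $j$ with $\pi_j\ge1/(N\ell)$.*

**Proof:** We maintain the invariant $\mu(\phi_s\phi_s^T)\preceq I$. It implies $\sum_\sigma C_\sigma\preceq I$. Since $C_\sigma+\zeta I\preceq A_\sigma\preceq C_\sigma+3\zeta I$ and $3D\zeta\le h$, there is no abort. The matrix $\mu(\chi(y)\chi(y)^T)$ is block diagonal with blocks $A_\sigma^{-1/2}C_\sigma A_\sigma^{-1/2}\preceq I$. So the invariant passes to $\phi_{s+1}$.

Fix $j$, and let $m_s=E_j\phi_s$, $\bar m=E_j\bar\phi$ and $v_j=E_j\chi$. The invariant gives $|m_s|^2\le1/\pi_j$ and $E_j|\phi_s|^2\le N/\pi_j$. Truncation therefore costs
$$|\bar m-m_s|\le N/(\pi_jB)\le h.$$
By independence of the symbols and $(\Theta^s_\sigma)^{-1}\preceq(1+h)A_\sigma^{-1}$,
$$|v_j|^2=\sum_\sigma p_j(\sigma)^2\,\bar m^TA_\sigma^{-1}\bar m\ge\frac{e^{\beta_{j,s}}}{1+h}|\bar m|^2.$$

The matrix $H=\sum_{j'}\pi_{j'}v_{j'}v_{j'}^T$ has rank at most $N$, so the $(N+1)$th eigenvalue of its estimate is at most $\zeta$. Thus $z^THz\le2\zeta$ for unit vectors $z$ orthogonal to the columns of $U$. It follows that $|m_{s+1}|\ge|v_j|-\sqrt{2\zeta/\pi_j}\ge|v_j|-h$.

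As long as $|m_s|\ge1/2$, these three bounds give
$$|m_{s+1}|\ge e^{\beta_{j,s}/2}\big((1-h)|m_s|-2h\big)\ge e^{\beta_{j,s}/2}(1-5h)|m_s|.$$
Since $|m_0|=1$ and $(1-5h)^\ell\ge0.95$, this applies at every step. Hence $1/\pi_j\ge|m_\ell|^2\ge0.9\exp(\sum_s\beta_{j,s})$. ■

A *piece* is the intersection of a run with a chunk.

**Lemma 15 (Tracking error)** *Fix the segmentation and the matrices $\Theta^s_\sigma$. If $j$ satisfies (7), then on a piece of length $T$ generated by $p_j$,*
$$E\sum_i\|q_i-p_j\|_1\le C\sqrt{T\ln(2N/\pi_j)+\ell}.$$

**Proof:** Number the positions of the piece $1,\dots,T$, and put $b=\ln(2N/\pi_j)\ge1$. Fix $s$ for the moment, and let $z$ attain $\beta_{j,s}$.

By Golden–Thompson, $\operatorname{tr}e^{\Lambda_{a,i+1}}\le q_{a,i}(\sigma_i)\operatorname{tr}e^{\Lambda_{a,i}}$. Also $\operatorname{tr}e^{\Lambda_{a,a}}=N$ and $\ln\operatorname{tr}e^\Lambda\ge z^T\Lambda z$. For $1\le a\le t\le T$, it follows that
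$$\sum_{i=a}^t\ln q_{a,i}(\sigma_i)\ge-\ln N+\sum_{i=a}^tz^T(\ln\Theta^s_{\sigma_i})z.$$
Jensen's inequality, applied first to the spectrum and then to $\sigma\sim p_j$, gives
$$E\big[\ln p_j(\sigma)-z^T(\ln\Theta^s_\sigma)z\big]\le E\ln\big(p_j(\sigma)\,z^T(\Theta^s_\sigma)^{-1}z\big)\le\beta_{j,s}.$$
Averaging over $s$, and using $t\le\ell$ and (7), we get
$$E\sum_{i=a}^t\ln\frac{p_j(\sigma_i)}{q_{a,i}(\sigma_i)}\le b.\tag8$$

Let $\kappa_i=E\,\mathrm{KL}(p_j\|q_i)$. After position $t$ we have $w_a=\prod_{i=a}^tq_{a,i}(\sigma_i)/q_i(\sigma_i)$. So (8) gives $E\ln w_a\ge\sum_{i=a}^t\kappa_i-b$. The update preserves the total weight, which is therefore at most $\ell$. By concavity, $\frac1t\sum_{a=1}^t\ln w_a\le\ln(\ell/t)$. Together these yield
$$\sum_{i=1}^t\frac it\,\kappa_i\le b+\ln(\ell/t).$$
By Pinsker and Cauchy–Schwarz,
$$\sum_{t/2<i\le t}E\|q_i-p_j\|_1\le2\sqrt{t\,(b+\ln(\ell/t))}.$$
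The right side increases with $t$ on $(0,\ell]$. For $t=\lfloor T2^{-l}\rfloor$ it is thus at most $2\sqrt{2^{-l}(1+l)(Tb+\ell)}$, since $T\ln(\ell/T)\le\ell$. Sum over $l\ge0$. ■

**Proof of Theorem 2:** The modeling step is determined by its list of answers. There are at most $2\ell D^2N^2$ answers, each with at most $5/\tau$ possible values. Hence there are at most $\exp((ND\ell)^C)$ possible lists and functions $\psi$. For $M$ as in the theorem, each of the following events has probability at least $1-\delta/3$.

1. All answers are within $\tau$ of the truth. This is Lemma 13 with a union bound over the possible functions.
2. There are at most $M/\ell$ runs. This is automatic in case (a). In case (b), the number of switches is dominated by a binomial variable with mean at most $M/(10\ell)$.
3. For every list that does not abort, the error $\|\tilde P-P\|_1$ obtained from its matrices exceeds its expectation given $\eta$ by at most $M/\ell$. Indeed, for a fixed list and given $\eta$, the errors of the chunks are independent and lie in $[0,2\ell]$. Hoeffding's inequality bounds the failure probability for one list by $\exp(-M/(4\ell^3))$.

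On these events, Lemmas 14 and 15 apply to the list that actually occurs. The distributions with $\pi_j<1/(N\ell)$ contribute at most $2M/\ell$. There are at most $3M/\ell$ pieces, and $\sum_j\pi_j\ln(2N/\pi_j)\le\ln(2N^2)$. Cauchy–Schwarz over the pieces gives
$$\|\tilde P-P\|_1\le\frac{3M}\ell+C\sqrt{\frac{3M}\ell\big(M\ln(2N^2)+3M\big)}\le CM\sqrt{\frac{\ln N}\ell}.$$
Round to $\mathcal H(N,\lfloor M/\ell\rfloor)$ and apply Lemma 8. The time is polynomial, because $\phi_s$ is evaluated by $s$ truncations and matrix products. ■

## 8 Treating Unspecified Parameters

We run the algorithm of Section 6 with all parameter values and select one of the results. The selection is a penalized form of Yatracos's minimum distance rule [23].

Let $Q_a\in\mathcal H(n_a,k_a)$ be finitely many hypotheses, which may depend on $S$, and put $r_a=r(n_a,k_a)$. For $a\le b$ let $F_{ab}=F_{ba}=\operatorname{sgn}(Q_a-Q_b)$. We select an index that minimizes
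$$s_a=r_a+\max_b\big(|\langle F_{ab},X-Q_a\rangle|-r_b\big).$$

**Lemma 16 (Selection error)** *On the event of Lemma 7, the selected hypothesis $Q_b$ satisfies, for every $a$,*
$$\|Q_b-P\|_1\le3\|Q_a-P\|_1+4r_a+2\sqrt{2Mx}.$$

**Proof:** Lemma 7 gives $s_a\le\|Q_a-P\|_1+2r_a+\sqrt{2Mx}$. Moreover,
$$\|Q_a-Q_b\|_1\le|\langle F_{ab},X-Q_a\rangle|+|\langle F_{ab},X-Q_b\rangle|\le s_a+s_b\le2s_a.$$
The triangle inequality completes the proof. ■

**Proof of Theorem 1:** For all $1\le n\le k\le M/2$, run Figure 2 with $n$ in place of $N$, and round to $\mathcal H(n,k)$. Then select. Consider the candidate with $n=N$ and $k=K+D+\lceil\ln\frac2\delta\rceil$. By (5) and Lemma 8, it is within $C\sqrt{NkM}$ of $P$. Also $r(N,k)\le C\sqrt{NkM}$. Lemma 16 with $x=k$ gives $err_1\le C\sqrt{Nk/M}$. If $N$ and $K$ are supplied, one more rounding makes the hypothesis proper. ■

**Proof of the upper bound in Theorem 3:** Select among all proper hypotheses whose entries are multiples of $1/(MD)$. One of them has $\|Q-P\|_1\le1$. Lemma 16 with $x=\ln\frac1\delta$ gives $err_1\le C\sqrt{(\Phi(N,K)+\ln\frac1\delta)/M}$. ■

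## 9 Lower Bounds

The lower bounds of Theorem 3 follow from Assouad's method. Let $\alpha=8\epsilon\le1/2$ and $2d\le D$. For $v\in\{\pm1\}^d$, let $p_v$ give probabilities $(1+\alpha v_a)/2d$ and $(1-\alpha v_a)/2d$ to the symbols $2a-1$ and $2a$. Each differing sign contributes $2\alpha/d$ to the $L_1$ distance and at most $3\alpha^2/d$ to the KL divergence.

**Lemma 17** *Cut the positions into blocks, possibly at random, so that the block containing any given position has expected length at most $b$. Generate each block from $p_v$ with an independent uniform $v$. If a learner achieves $err_1\le\epsilon$ with probability $9/10$, then $b>d/(384\epsilon^2)$.*

**Proof:** Replace each row of the hypothesis by the nearest $p_v$. This at most doubles the error and makes it at most $2\alpha$. The expected error is then at most $2\epsilon+2\alpha/10<4\epsilon$.

Suppose $b\le d/(6\alpha^2)=d/(384\epsilon^2)$. Fix a position and one sign of its block, and reveal the blocks and all other signs. By Pinsker and Jensen, the two remaining laws have expected total variation distance at most $\sqrt{3\alpha^2b/2d}\le1/2$. So this sign is guessed wrongly with probability at least $1/4$. The expected error is therefore at least $\alpha/2=4\epsilon$, a contradiction. ■

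**Proof of the lower bounds in Theorem 3:** Apply Lemma 17 with at most $N$ blocks, $b=\lceil M/N\rceil$ and $d=\lfloor D/2\rfloor$. Since $1/(384\epsilon^2)>2$, we get $M\ge cND/\epsilon^2$.

Next use at most $K$ blocks, $b=\lceil M/K\rceil$ and $d=\min(\lfloor D/2\rfloor,\lfloor\log_2N\rfloor)$. At most $N$ distributions can occur, and we get $M\ge cK\min(D,\ln N)/\epsilon^2$.

With one block and $d=1$, the learner distinguishes two laws whose divergence is at most $3\alpha^2M$. The Bretagnolle–Huber inequality says that the two error probabilities of a test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence $M\ge c\ln\frac1\delta/\epsilon^2$.

For the last claim take $d=\lfloor\log_2N\rfloor$ and $b=2L$. In case (a), use blocks of lengths between $L$ and $2L$. In case (b), use the chain on $\{\pm1\}^d$ that redraws its state uniformly with probability $1/L$ at each step, and cut at the redraws. ■

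The proof of Theorem 4 uses moment matching, as in [5]. Rare blocks with very short runs cancel the low moments of all the other blocks.

**Proof of Theorem 4:** Identify $\Sigma$ with $\{1,\dots,d\}\times\{\pm1\}$, and now let $p_v$ be uniform on the pairs $(a,v_a)$. The $N$ distributions are $p_{v^1},\dots,p_{v^d}$, with independent uniform $v^j$, together with the $2d$ point masses.

Let $\nu_v=p_v^{\otimes L}$ and $\nu_0=E_v\nu_v$. A string $y$ with $\nu_0(y)>0$ prescribes signs $b_a$ on a set $A(y)$ of at most $L$ indices, and
$$\nu_v(y)=\nu_0(y)\prod_{a\in A(y)}(1+b_av_a).$$
Write $\nu_v=\nu_0+\nu_v^{\rm lo}+\nu_v^{\rm hi}$, where the last two terms collect the monomials in $v$ of degrees $1,\dots,t$ and of higher degree. Both have total mass zero, because $\nu_v$ has mass 1 for every $v$.

The variable $\nu_v^{\rm lo}(y)$ is centered and bounded by $L^t\nu_0(y)$. By Hoeffding's inequality, $|\frac1d\sum_j\nu^{\rm lo}_{v^j}(y)|\le\nu_0(y)/L$ for all $y$, except with probability $2(2d)^Le^{-L\sqrt d/2}=o(1)$. On this event,
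$$\nu'=\nu_0-\frac{L-1}d\sum_j\nu^{\rm lo}_{v^j}$$
is a distribution. Otherwise set $\nu'=\nu_0$.

With probability $1-1/L$, generate a block from one uniformly chosen $p_{v^j}$. With probability $1/L$, draw a string from $\nu'$ and spell it out with the point masses. A block then has at most two runs on average. On the event above, its law is
$$\nu=\nu_0+\frac{1-1/L}d\sum_j\nu^{\rm hi}_{v^j}.$$

Fix a query $\psi$. In $\nu_v(\psi)$, the coefficient of $\prod_{a\in T}v_a$ is at most $\Pr_{\nu_0}[T\subseteq A(y)]\le(L/d)^{|T|}$ in absolute value. By Parseval, for large $d$,
$$E_v\,\nu_v^{\rm hi}(\psi)^2\le\sum_{k>t}(L^2/d)^k\le d^{-t/2}.$$
Hence $|\frac1d\sum_j\nu^{\rm hi}_{v^j}(\psi)|>d^{-t/8}$ with probability at most $d^{-t/4}$.

Answer every query by $\nu_0(\psi)$. The queries and outputs are then independent of the $v^j$, and all answers are legal with probability $1-o(1)$. For a fixed output $q$, every index $a$ with $v_a(q(a,1)-q(a,-1))\le0$ contributes at least $1/d$ to $\|q-p_v\|_1$. So $\|q-p_v\|_1\ge1/3$ except with probability $e^{-d/18}$. A union bound over the outputs and the $v^j$ completes the proof, since $1-1/L\ge1/2$. ■

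## 10 Open Problems

For arbitrary segmentations and growing $N$, we do not know the shortest sequence from which one can learn in polynomial time. It lies between the bounds of Theorems 3 and 1, and Theorem 4 applies only to statistical queries.

The polynomial in Theorem 2 has a large degree, which we have not tried to reduce. It would be interesting to know how close to $ND/\epsilon^2$ it can be brought.

Our algorithms are not of the Baum–Welch type. The question of [7] about that iteration with the likelihood cost remains open here.

## References

[1] O. Bousquet and M. K. Warmuth. Tracking a small set of experts by mixing past posteriors. *JMLR*, 3, 2002.

[2] M. Charikar, S. Guha, É. Tardos and D. B. Shmoys. A constant-factor approximation algorithm for the k-median problem. *JCSS*, 65, 2002.

[3] P. L. Davies and A. Kovac. Local extremes, runs, strings and multiresolution. *Annals of Statistics*, 29, 2001.

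[4] I. Diakonikolas and D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

[5] I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

[6] C. Durot, E. Lebarbier and A.-S. Tocquet. Estimating the joint distribution of independent categorical variables via model selection. *Bernoulli*, 15, 2009.

[7] Y. Freund and D. Ron. Learning to model sequences generated by switching distributions. In *COLT*, pages 41–50, 1995.

[8] Y. Freund, R. E. Schapire, Y. Singer and M. K. Warmuth. Using and combining predictors that specialize. In *STOC*, 1997.

[9] Y. Han, T. Jiang and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.

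[10] A. Jain and A. Orlitsky. Linear-sample learning of low-rank distributions. In *NeurIPS*, 2020.

[11] I. Kaddouri and M. Ndaoud. Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123, 2026.

[12] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 45, 1998.

[13] M. Kozdoba and S. Mannor. Clustering time series and the surprising robustness of HMMs. arXiv:1605.02531, 2016.

[14] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 1978.

[15] A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. In *STOC*, 2022.

[16] G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the AMS*, 49, 2012.

[17] Y. Rabani, L. J. Schulman and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. In *ITCS*, 2014.

[18] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

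[19] V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. In *STOC*, 2018.

[20] Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.

[21] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[22] M. K. Warmuth and D. Kuzmin. Bayesian generalized probability calculus for density matrices. *Machine Learning*, 78, 2010.

[23] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 1985.
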